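# Support Vector Regression: Uniqueness in the Risk Quadrangle Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\nu$-*Support Vector Regression* (SVR) minimizes the *Conditional Value-at-Risk* (CVaR) of the absolute residual, and its statistic is the average of two symmetric quantiles. This paper asks which other averages of quantiles can be estimated by minimizing a risk of a loss. The loss may be any continuous, unbounded, V-shaped function, and the risk any increasing law-invariant functional. Neither has to be convex, and the risk does not have to be continuous. We prove that the only possibilities are the mean and the two-quantile averages of symmetric and asymmetric $\nu$-SVR, which include single quantiles. The statistic also determines the error: a continuous error must be an increasing function of the mean squared error or of the CVaR of a pinball loss. In the same generality, the only coherent risk measures on $\mathcal L^2$ that can be estimated are expectiles. Classifications of this kind were previously known when the risk is the expectation. Both lists of statistics remain the same for smooth scoring functions that are not functions of the residual.

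## 1 Introduction

A regression method is specified by an *error* $\mathcal E$, which is applied to the residual $Z_f=Y-f(\mathbf X)$ and minimized over $f$. In the Risk Quadrangle (RQ) theory of Rockafellar and Uryasev [2013], the quantity that the method estimates is described by the *statistic*
$$\mathcal S(X)=\operatorname*{argmin}_{C\in\mathbb R}\ \mathcal E(X-C).$$
Malandii and Uryasev [2022] placed SVR in this theory. The error of $\nu$-SVR is the CVaR norm of Mafusalov and Uryasev [2016] with $\alpha=1-\nu$, and its statistic is
$$\tfrac12\big(q_{(1-\alpha)/2}(X)+q_{(1+\alpha)/2}(X)\big).$$
They also interpreted $\nu$-SVR as a distributionally robust $\mathcal L^1$-regression.

Thus, replacing the expectation of the absolute residual by its CVaR turns the median into an average of two quantiles. One may expect other risk measures, ambiguity sets or losses to produce other averages, such as a trimmed mean, Tukey's trimean, or CVaR itself. The RQ axioms do not forbid this. The mixed quantile quadrangle [Rockafellar and Uryasev, 2013] realizes every finite average of quantiles, and the quadrangle of Rockafellar et al. [2014] realizes CVaR; see also the survey of Grechuk et al. [2026]. Those errors, however, are not given in the form used in risk-averse learning, where each residual receives a loss and the losses are then aggregated. We study errors of that form,
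$$\mathcal E(X)=\rho(\ell(X)).$$

The closest earlier work concerns $\rho=\mathbb E$. Gauss [1809] derived the quadratic loss from the requirement that it produce the mean. Šindelář [1994] showed that the mean and the quantiles are the only L-estimators with nonnegative weights that are also M-estimators. Kou and Peng [2016] and Wang and Ziegel [2015] proved the corresponding statement for *elicitable* functionals, that is, minimizers of expected scores. Expectiles are the only elicitable law-invariant coherent risk measures [Weber, 2006; Bellini and Bignozzi, 2015; Ziegel, 2016; Delbaen et al., 2016]. The elicitability results rest on the observation of Osband [1985] that the level sets of an elicitable functional are convex under mixtures. This tool is unavailable for nonlinear $\rho$, since the SVR statistic itself has nonconvex level sets. Particular nonlinear criteria were studied by Mao and Cai [2018], who aggregate positive and negative residuals separately, and by Miao and Pesenti [2025], who use Kullback–Leibler ambiguity.

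**Contribution.** We treat an arbitrary increasing law-invariant $\rho$. An average of quantiles can be estimated if and only if it is the mean or
$$\mathcal S_{\tau,\nu}(X)=(1-\tau)\,q_{\tau\nu}(X)+\tau\,q_{1-(1-\tau)\nu}(X),\qquad \tau\in(0,1),\ \nu\in(0,1] \tag{1}$$
(Theorem 4.1). These are the statistics of $\nu$-SVR ($\tau=1/2$), quantile regression ($\nu=1$), and asymmetric $\nu$-SVR. So the passage from expectations to all risk measures adds only SVR to the classical list. It adds nothing to the list of coherent statistics (Theorem 4.2).

Each of these statistics determines a continuous error up to an increasing transformation (Theorem 4.3). In particular, up to a constant factor, the $\mathcal L^2$ norm and the CVaR norms are the only continuous law-invariant norms on $\mathcal L^2$ that depend only on $|X|$ and have an average of quantiles as their statistic (Corollary 4.4).

The main tool replaces convexity of level sets by a separation property (Theorem 3.1). When the distribution of the loss is held fixed and only the signs of the residuals vary, a hyperplane separates positive from negative values of the statistic.

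**Outline.** Section 2 defines the errors under study. Section 3 states the separation property. Section 4 contains the classification and uniqueness theorems. Section 5 exhibits four samples that rule out the trimean, and Section 6 concludes. The longer proofs are in the Appendices.

## 2 Regression Formulations

We work on an atomless probability space. Unless stated otherwise, random variables are *simple*, meaning that they take finitely many values. Write $x_\pm=\max\{\pm x,0\}$. For $\beta\in(0,1)$, the quantile $q_\beta(X)$ is the interval with endpoints
$$q^-_\beta(X)=\inf\{x:\mathbb P(X\le x)\ge\beta\},\qquad q^+_\beta(X)=\inf\{x:\mathbb P(X\le x)>\beta\}.$$
Sums of intervals are Minkowski sums. For $\beta\in[0,1)$, CVaR is $\bar q_\beta(X)=\frac1{1-\beta}\int_\beta^1q^-_y(X)\,dy$. For $\beta\in(0,1)$, Rockafellar and Uryasev [2002] proved that
$$(1-\beta)\,\bar q_\beta(X)=\min_C\big\{(1-\beta)C+\mathbb E[X-C]_+\big\}, \tag{2}$$
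with the minimum attained exactly on $q_\beta(X)$.

### 2.1 The $\nu$-SVR and Its Asymmetric Version

For $\tau\in(0,1)$ and $\nu\in(0,1]$, define the scaled pinball loss and its CVaR by
$$\ell_\tau(x)=\frac{x_+}{1-\tau}+\frac{x_-}{\tau},\qquad \mathcal E_{\tau,\nu}(X)=\bar q_{1-\nu}\big(\ell_\tau(X)\big).$$
For $\tau=1/2$, this is a multiple of the error of $\nu$-SVR [Schölkopf et al., 2000]. Asymmetric versions of $\nu$-SVR were studied by Huang et al. [2014]. The next proposition restates the standard computation for the interval score of Winkler [1972].

**Proposition 2.1 (Statistic of Asymmetric $\nu$-SVR).** *The statistic of $\mathcal E_{\tau,\nu}$ is $\mathcal S_{\tau,\nu}$.*

*Proof.* By (2), or directly if $\nu=1$,
$$\nu\,\mathcal E_{\tau,\nu}(X-C)=\min_{\varepsilon\ge0}\big\{\nu\varepsilon+\mathbb E[\ell_\tau(X-C)-\varepsilon]_+\big\}.$$
Put $C_1=C-\tau\varepsilon$ and $C_2=C+(1-\tau)\varepsilon$, so that $C_1\le C_2$ and $C=(1-\tau)C_1+\tau C_2$. The objective becomes
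$$\Big(-\nu C_1+\tfrac1\tau\mathbb E[C_1-X]_+\Big)+\Big(\nu C_2+\tfrac1{1-\tau}\mathbb E[X-C_2]_+\Big).$$
By (2), the brackets are minimized on $q_{\tau\nu}(X)$ and $q_{1-(1-\tau)\nu}(X)$, respectively. If $\nu<1$, all such pairs satisfy $C_1\le C_2$. If $\nu=1$, the ordered pairs give exactly $C\in q_\tau(X)$. ∎

The *expectile* $e_\beta(X)$, $\beta\in(0,1)$, is the statistic of $\mathbb E[\beta X_+^2+(1-\beta)X_-^2]$ [Newey and Powell, 1987]. In particular, $e_{1/2}$ is the mean.

### 2.2 Composite Errors

**Definition 2.1 (Loss).** A *loss* is a continuous function $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=0$ that is strictly decreasing on $(-\infty,0]$, strictly increasing on $[0,\infty)$, and unbounded on both half-lines.

**Definition 2.2 (Aggregator).** An *aggregator* is a real-valued functional $\rho$ on nonnegative random variables that satisfies

- (A1) **law invariance:** $\rho(A)$ depends only on the distribution of $A$;
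- (A2) **monotonicity:** $\rho(A)\le\rho(B)$ if $A\le B$ a.s., and $\rho(A)<\rho(B)$ if $A<B$ a.s.

**Definition 2.3 (Composite Error).** A *composite error* is a functional $\mathcal E(X)=\rho(\ell(X))$, where $\ell$ is a loss and $\rho$ is an aggregator.

Every monotone law-invariant functional with $\rho(A+c)=\rho(A)+c$ is an aggregator. This covers value-at-risk, spectral and entropic risk measures, and worst-case expectations over $\varphi$-divergence balls of densities. Composite errors also include Orlicz norms and the nonconvex criteria of least median of squares and least trimmed squares.

## 3 Structure of Composite Errors

### 3.1 Targets

**Definition 3.1 (Target).** A *target* assigns to each $X$ a nonempty compact interval $\mathcal T(X)=[\mathcal T^-(X),\mathcal T^+(X)]$ and satisfies

- (T1) **law invariance:** $\mathcal T(X)$ depends only on the distribution of $X$;
- (T2) **monotonicity:** $\mathcal T^\pm(X)\le\mathcal T^\pm(Y)$ if $X\le Y$;
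- (T3) **equivariance:** $\mathcal T(\lambda X+c)=\lambda\mathcal T(X)+c$ for $\lambda\ge0$ and $c\in\mathbb R$;
- (T4) **closedness:** on the distributions carried by any fixed finite set, $\mathcal T^-$ is lower semicontinuous and $\mathcal T^+$ is upper semicontinuous.

An error with statistic $\mathcal S$ *estimates* $\mathcal T$ if $\mathcal T(X)\subset\mathcal S(X)$ for all $X$.

Axioms (T2) and (T3) give
$$|\mathcal T^\pm(X)-\mathcal T^\pm(Y)|\le\|X-Y\|_\infty. \tag{3}$$

**Example 3.1 (Averages of Quantiles).** For a probability measure $\mu$ on $(0,1)$, put
$$\mathcal T_\mu^\pm(X)=\int q^\pm_\beta(X)\,\mu(d\beta).$$
We call $\mathcal T_\mu$ an *average of quantiles*. Axiom (T4) follows from the semicontinuity of $q_\beta^\pm$ and Fatou's lemma.

**Example 3.2 (Coherent Risk Measures).** A functional $\mathcal T:\mathcal L^2\to\mathbb R$ is *coherent* if it is subadditive and satisfies (T2) and (T3). It is then continuous, and
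$$\mathcal T(X)=\max_{Q\in\mathcal Q}\mathbb E[QX] \tag{4}$$
for a set $\mathcal Q\subset\mathcal L^2$ of probability densities [Ruszczyński and Shapiro, 2006]. Hence it is a target whenever it is law invariant.

Call $\tau$ a *balance level* of $\mathcal T$ if $\tau\in\mathcal T(\mathbf 1_E)$ for $\mathbb P(E)=1-\tau$. Every target has one. Indeed, the conditions $\mathcal T^-(\mathbf 1_E)\le\tau$ and $\mathcal T^+(\mathbf 1_E)\ge\tau$ define two nonempty closed sets of $\tau$ that cover $[0,1]$, so these sets intersect. By (T3), a balance level lies in $(0,1)$. For example, $\tau$ is a balance level of $\mathcal S_{\tau,\nu}$.

### 3.2 The Separation Property

Fix $\tau\in(0,1)$. Let $\mathbf p\in\mathbb R^m$ be a probability vector with positive entries, $\mathbf t\in[0,\infty)^m$, and $\boldsymbol\delta\in[\tau-1,\tau]^m$. Define $X_{\mathbf p,\mathbf t,\boldsymbol\delta}$ by placing, for each $i$,
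$$\text{mass } p_i(1-\tau+\delta_i)\text{ at }(1-\tau)t_i\qquad\text{and}\qquad\text{mass } p_i(\tau-\delta_i)\text{ at }-\tau t_i .$$
Every finitely supported distribution arises in this way. The distribution of $\ell_\tau(X_{\mathbf p,\mathbf t,\boldsymbol\delta})$ does not depend on $\boldsymbol\delta$.

**Definition 3.2 (Separation).** A target is *separated at level $\tau$* if for all $m,\mathbf p,\mathbf t$ there is a probability vector $\boldsymbol\gamma\in\mathbb R^m$ such that, for all $\boldsymbol\delta$,
$$\mathcal T^-(X_{\mathbf p,\mathbf t,\boldsymbol\delta})<0\ \Rightarrow\ \boldsymbol\gamma^\top\boldsymbol\delta\le0,\qquad \mathcal T^+(X_{\mathbf p,\mathbf t,\boldsymbol\delta})>0\ \Rightarrow\ \boldsymbol\gamma^\top\boldsymbol\delta\ge0. \tag{5}$$

By (3) and compactness of the simplex, it suffices to verify this for $\mathbf t$ with positive entries. Separation implies
$$\boldsymbol\delta\in(\tau-1,\tau)^m,\quad \boldsymbol\gamma^\top\boldsymbol\delta=0\quad\Longrightarrow\quad 0\in\mathcal T(X_{\mathbf p,\mathbf t,\boldsymbol\delta}). \tag{6}$$
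Indeed, for small $\eta>0$, (5) gives $\mathcal T^+\ge\mathcal T^-\ge0$ at $\boldsymbol\delta+\eta\mathbf 1$, and $\mathcal T^-\le\mathcal T^+\le0$ at $\boldsymbol\delta-\eta\mathbf 1$. Now let $\eta\downarrow0$ and use (T4).

**Theorem 3.1 (Pinball Loss and Separation).** *Suppose that a composite error $\rho\circ\ell$ estimates a target $\mathcal T$ with balance level $\tau$. Then*

*(i) $\ell=\phi\circ\ell_\tau$ for an increasing homeomorphism $\phi$ of $[0,\infty)$;*

*(ii) $\mathcal T$ is separated at level $\tau$.*

*Proof.* See Appendix A.2. ∎

For smooth $\rho$, the vector $\boldsymbol\gamma$ would come from a first-order condition. We obtain it without derivatives by excluding cycles, in the spirit of revealed preference theory [Afriat, 1967]. If no hyperplane existed, finitely many shifts and sign changes, none of which lowers the error, would strictly lower every loss.

## 4 Characterization of SVR

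This section first determines which statistics can be estimated, and then which errors estimate them.

### 4.1 Averages of Quantiles

**Theorem 4.1 (Estimable Averages of Quantiles).** *For a probability measure $\mu$ on $(0,1)$, the following are equivalent:*

*(i) some composite error estimates $\mathcal T_\mu$;*

*(ii) $\mathcal T_\mu$ is separated at some level;*

*(iii) $\mathcal T_\mu$ is the mean, or $\mathcal T_\mu=\mathcal S_{\tau,\nu}$ for some $\tau\in(0,1)$ and $\nu\in(0,1]$.*

*Proof.* Theorem 3.1 gives (i)⇒(ii). Least squares and Proposition 2.1 give (iii)⇒(i). For (ii)⇒(iii), see Appendix A.3. ∎

Thus no composite error estimates a trimmed or Winsorized mean with trimming proportion in $(0,1/2)$, a finite average of three or more distinct quantiles, or CVaR at a level in $(0,1)$. For two levels $\beta_1<\beta_2$, exactly one average with positive weights can be estimated:
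$$\frac{(1-\beta_2)\,q_{\beta_1}+\beta_1\,q_{\beta_2}}{1-\beta_2+\beta_1}.$$

**Remark 1 (Continuous Distributions).** The obstruction is not caused by set-valued quantiles. Suppose that a composite error extends continuously to $\mathcal L^2$. Suppose also that $\mathcal T_\mu(X)$ minimizes $\mathcal E(X-C)$ for all bounded $X$ with a continuous, strictly increasing quantile function. For simple $X$, any point of $\mathcal T_\mu(X)$ equals $\int g\,d\mu$, where $g(\beta)=(1-\lambda)q_\beta^-(X)+\lambda q_\beta^+(X)$ and $\lambda\in[0,1]$. The step function $g$ is a bounded pointwise limit of continuous, strictly increasing functions. Passing to the limit shows that $\mathcal E$ estimates $\mathcal T_\mu$.

### 4.2 Coherent Statistics

**Theorem 4.2 (Estimable Coherent Risk Measures).** *For a law-invariant coherent risk measure $\mathcal T:\mathcal L^2\to\mathbb R$, the following are equivalent:*

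*(i) some composite error estimates $\mathcal T$;*

*(ii) $\mathcal T$ is separated at some level;*

*(iii) $\mathcal T=e_\beta$ for some $\beta\in[1/2,1)$.*

*Proof.* Theorem 3.1 gives (i)⇒(ii), and the definition of $e_\beta$ gives (iii)⇒(i). For (ii)⇒(iii), see Appendix A.4. ∎

All expectiles in (iii) are coherent [Bellini et al., 2014].

### 4.3 Uniqueness of the Error

**Theorem 4.3 (The Statistic Determines the Error).** *Let $(\mathcal T,\mathcal E_0)$ be either $(\mathcal S_{\tau,\nu},\mathcal E_{\tau,\nu})$, or $\mathcal T=e_\beta$ with $\mathcal E_0(X)=\mathbb E[\beta X_+^2+(1-\beta)X_-^2]$ and $\beta\in(0,1)$. If a composite error $\mathcal E$ estimates $\mathcal T$, then*
$$\mathcal E_0(X)<\mathcal E_0(Y),\quad \mathbb P(Y=0)=0\quad\Longrightarrow\quad\mathcal E(X)<\mathcal E(Y). \tag{7}$$
*If $\mathcal E$ is also continuous under uniform convergence, then $\mathcal E=\varphi\circ\mathcal E_0$ for a continuous, strictly increasing function $\varphi$.*

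*Proof.* See Appendix A.5. ∎

In the continuous case, $\mathcal E$ and $\mathcal E_0$ therefore have the same unpenalized regression solutions, for every training sample and every class of regression functions.

Recall that a *regular error* on $\mathcal L^2$ is convex, lower semicontinuous, zero at $0$, and positive elsewhere.

**Corollary 4.4 (Characterization of the CVaR Norm).** *Let $\mathcal E$ be a finite law-invariant regular error on $\mathcal L^2$ with $\mathcal E(X)=\mathcal E(|X|)$. Then $\mathcal E$ estimates an average of quantiles if and only if it is a strictly increasing function of $\|X\|_2$, or of $\bar q_\alpha(|X|)$ for some $\alpha\in[0,1)$.*

*Proof.* Sufficiency follows from Section 2.1. For necessity, let $0\le A\le B$ be simple. Then $A$ is a convex combination of sign changes of $B$, so $\mathcal E(A)\le\mathcal E(B)$. If $A<B$, then $A\le\lambda B$ for some $\lambda<1$, and $\mathcal E(A)\le\lambda\mathcal E(B)<\mathcal E(B)$. Hence $\mathcal E$ is composite with $\ell(x)=|x|$, and Theorem 3.1(i) forces $\tau=1/2$. A finite lower semicontinuous convex functional on $\mathcal L^2$ is continuous. Theorems 4.1 and 4.3 give the claim for simple variables, and density extends it to $\mathcal L^2$. ∎

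### 4.4 Distributionally Robust Regression

**Corollary 4.5 (Uniqueness of the Ambiguity Model).** *Let $\mathcal Q$ be a nonempty set of probability densities such that $\rho(A)=\sup_{Q\in\mathcal Q}\mathbb E[QA]$ is law invariant. The robust $\mathcal L^1$ error $\rho(|X|)$ estimates an average of quantiles if and only if $\rho=\bar q_\alpha$ for some $\alpha\in[0,1)$.*

*Proof.* Sufficiency is Proposition 2.1. Conversely, the error is composite and continuous under uniform convergence. By Theorems 3.1, 4.1 and 4.3, $\rho(A)$ equals $\varphi(\bar q_\alpha(A))$ or $\varphi(\|A\|_2)$. Since $\rho(c)=c$ for constants, $\varphi$ is the identity. The relation $\rho(A+1)=\rho(A)+1$ excludes the second case. ∎

### 4.5 General Scoring Functions

Elicitability theory allows scores $s(x,C)$ that are not functions of $x-C$. Under a local smoothness condition, this freedom yields no further statistics.

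**Definition 4.1 (Smooth Score).** A function $s:\mathbb R^2\to[0,\infty)$ is a *smooth score* if

- (S1) $s(\cdot,0)$ is a loss;
- (S2) for all small $x\ne0$, $s$ is $C^1$ near $(x,0)$ and $\partial_xs(x,0)\ne0$;
- (S3) $\partial_Cs(x,0)/\partial_xs(x,0)\to-1$ as $x\to0$.

This includes the smooth members of the two standard families in Gneiting [2011]. These are the Bregman scores $\Phi(x)-\Phi(C)-\Phi'(C)(x-C)$ with continuous $\Phi''>0$, and the scores $\ell_\tau(G(x)-G(C))$ with $G$ an increasing $C^1$ diffeomorphism of $\mathbb R$.

**Theorem 4.6 (Smooth Scores).** *Let $s$ be a smooth score, $\rho$ an aggregator, and $\mathcal T$ a target with balance level $\tau$. If*
$$\mathcal T(X)\subset\operatorname*{argmin}_C\ \rho\big(s(X,C)\big)\quad\text{for all }X, \tag{8}$$
*then $\mathcal T$ is separated at level $\tau$. In particular, if $\mathcal T$ is an average of quantiles, it is the mean or has the form (1). If $\mathcal T$ is coherent on $\mathcal L^2$, it is an expectile.*

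*Proof.* See Appendix A.6. ∎

## 5 Case Study

For Tukey's trimean $\frac14q_{1/4}+\frac12q_{1/2}+\frac14q_{3/4}$, a cycle can be checked by hand. Table 1 lists four samples of size 11. Their quartiles are printed in bold, and each sample has trimean $0$.

| $j$ | Sample $X_j$ | $C_j$ |
|---|---|---|
| 1 | −11, −10, **−6**, −6, −3, **1**, 1, 2, **4**, 4, 10 | −1 |
| 2 | −11, −10, **−9**, −5, −2, **2**, 2, 3, **5**, 5, 5 | −1 |
| 3 | −9, −8, **−6**, −6, −3, **1**, 3, 4, **4**, 6, 10 | 1 |
| 4 | −10, −9, **−9**, −3, 0, **2**, 3, 4, **5**, 7, 7 | 1 |

*Table 1: A cycle for the trimean.*

For each $j$, the list $|X_j-C_j|$ is a permutation of $|X_{j+1}|$, where $X_5=X_1$. If the trimean were the unique minimizer of a symmetric function $\rho$ of the absolute residuals, we would have
$$\rho(|X_1|)<\rho(|X_2|)<\rho(|X_3|)<\rho(|X_4|)<\rho(|X_1|),$$
which is impossible.

## 6 Conclusion

Among regressions that minimize a risk of a loss, only least squares and the $\nu$-SVR family, which includes quantile regression, estimate an average of quantiles. Continuous errors with these statistics are unique up to increasing transformations. The only coherent statistics are expectiles. Consequently, the RQ errors for CVaR and for averages of three or more quantiles cannot be rewritten as a risk of a loss.

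The results concern nonnegative weights on quantile levels in $(0,1)$. Signed weights, and weights on the essential infimum or supremum, are not covered. For scores that are not functions of the residual we assume local smoothness, which the known theorems for $\rho=\mathbb E$ do not need.

## References

- S. N. Afriat. The construction of utility functions from expenditure data. *International Economic Review*, 8, 1967.
- F. Bellini and V. Bignozzi. On elicitable risk measures. *Quantitative Finance*, 15, 2015.
- F. Bellini, B. Klar, A. Müller, and E. Rosazza Gianin. Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, 54, 2014.
- F. Delbaen, F. Bellini, V. Bignozzi, and J. F. Ziegel. Risk measures with the CxLS property. *Finance and Stochastics*, 20, 2016.
- C. F. Gauss. *Theoria Motus Corporum Coelestium*. 1809.
- T. Gneiting. Making and evaluating point forecasts. *Journal of the American Statistical Association*, 106, 2011.
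- B. Grechuk, A. Malandii, R. T. Rockafellar, and S. Uryasev. The risk quadrangle in optimization: An overview with recent results and extensions. arXiv:2603.27370, 2026.
- X. Huang, L. Shi, K. Pelckmans, and J. A. K. Suykens. Asymmetric $\nu$-tube support vector regression. *Computational Statistics & Data Analysis*, 77, 2014.
- S. Kou and X. Peng. On the measurement of economic tail risk. *Operations Research*, 64, 2016.
- A. Mafusalov and S. Uryasev. CVaR (superquantile) norm: Stochastic case. *European Journal of Operational Research*, 249, 2016.
- A. Malandii and S. Uryasev. Support vector regression: Risk quadrangle framework. arXiv:2212.09178, 2022.
- T. Mao and J. Cai. Risk measures based on behavioural economics theory. *Finance and Stochastics*, 22, 2018.
- K. E. Miao and S. M. Pesenti. Robust elicitable functionals. *European Journal of Operational Research*, 2025.
- W. K. Newey and J. L. Powell. Asymmetric least squares estimation and testing. *Econometrica*, 55, 1987.
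- K. H. Osband. *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, Berkeley, 1985.
- R. T. Rockafellar, J. O. Royset, and S. I. Miranda. Superquantile regression with applications to buffered reliability, uncertainty quantification, and conditional value-at-risk. *European Journal of Operational Research*, 234, 2014.
- R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26, 2002.
- R. T. Rockafellar and S. Uryasev. The fundamental risk quadrangle in risk management, optimization and statistical estimation. *Surveys in Operations Research and Management Science*, 18, 2013.
- A. Ruszczyński and A. Shapiro. Optimization of convex risk functions. *Mathematics of Operations Research*, 31, 2006.
- B. Schölkopf, A. J. Smola, R. C. Williamson, and P. L. Bartlett. New support vector algorithms. *Neural Computation*, 12, 2000.
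- J. Šindelář. On L-estimators viewed as M-estimators. *Kybernetika*, 30, 1994.
- R. Wang and J. F. Ziegel. Elicitable distortion risk measures: A concise proof. *Statistics & Probability Letters*, 100, 2015.
- S. Weber. Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance*, 16, 2006.
- R. L. Winkler. A decision-theoretic approach to interval estimation. *Journal of the American Statistical Association*, 67, 1972.
- J. F. Ziegel. Coherence and elicitability. *Mathematical Finance*, 26, 2016.

## A Appendices

### A.1 Auxiliary Results

In this subsection, $\mathcal T$ is a target with balance level $\tau$, and $\rho$ is an aggregator. The function $s:\mathbb R^2\to[0,\infty)$ satisfies (8), and $\ell=s(\cdot,0)$ is a loss. Composite errors correspond to $s(x,C)=\ell(x-C)$.

**Normalization.** Let $\Lambda(y)$ be the length of the interval $\{\ell\le y\}$. Then $\Lambda$ is an increasing homeomorphism of $[0,\infty)$. Replace $s$ by $\Lambda\circ s$ and $\rho(A)$ by $\rho(\Lambda^{-1}(A))$. This leaves the criterion in (8) unchanged and gives
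$$\{\ell\le t\}=[-v(t),u(t)],\qquad u(t)+v(t)=t.$$
Both $u$ and $v$ are increasing, so both are 1-Lipschitz. For $A>0$ and an event $E$, set
$$X[A,E]=u(A)\mathbf 1_E-v(A)\mathbf 1_{E^c}.$$
Then $s(X[A,E],0)=A$ for every $E$.

**Reflection.** Replacing $s(x,C)$ by $s(-x,-C)$ and $\mathcal T(X)$ by $-\mathcal T(-X)$ preserves all assumptions and does not change $\rho$. It exchanges $u$ with $v$, $E$ with $E^c$, and $\tau$ with $1-\tau$.

**Lemma A.1 (One Step).** *Let $A>0$, $h\in\mathbb R$, and $B_1\le B_2$ satisfy $s(u(A),h)\le B_1$ and $s(-v(A),h)\le B_2$. If $\mathcal T^-(X[A,E])\le0$, then*
$$\rho(A)\le\rho(B_1\mathbf 1_E+B_2\mathbf 1_{E^c}).$$

*Proof.* Let $U$ be uniform on $[0,1]$, and put $E_y=E\cup\{U\le y\}$. The distribution of $X[A,E_y]$ is carried by a fixed finite set and is continuous in $y$. By (T4), the sets
$$\{y:\mathcal T^-(X[A,E_y])\le0\}\ni0,\qquad \{y:\mathcal T^+(X[A,E_y])\ge0\}\ni1$$
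are closed. They cover $[0,1]$, so they share a point $y$, and $0\in\mathcal T(X[A,E_y])$. By (8), (A2), and $E_y\supset E$,
$$\rho(A)\le\rho\big(s(X[A,E_y],h)\big)\le\rho(B_1\mathbf 1_{E_y}+B_2\mathbf 1_{E_y^c})\le\rho(B_1\mathbf 1_E+B_2\mathbf 1_{E^c}).\qquad∎$$

Fix a partition $\Omega_1,\dots,\Omega_m$ with probabilities $p_i>0$. For $\mathbf t\in(0,\infty)^m$, put
$$A_{\mathbf t}=\sum_it_i\mathbf 1_{\Omega_i},\qquad r(\mathbf t)=\rho(A_{\mathbf t}).$$
For $\boldsymbol\theta\in[0,1]^m$, write $\mathcal T(\mathbf t,\boldsymbol\theta)=\mathcal T(X[A_{\mathbf t},E])$, where $\mathbb P(E\mid\Omega_i)=\theta_i$.

Let $W(\mathbf t)$ be the set of $\mathbf w\in\mathbb R^m$ such that, for every $K>0$ and all sufficiently small $h>0$,
$$r(\mathbf t')\le r(\mathbf t'+h\mathbf w)\quad\text{whenever }\|\mathbf t'-\mathbf t\|_\infty\le Kh.$$
Because $K$ is arbitrary, steps can be rescaled and concatenated. Thus $W(\mathbf t)$ is a convex cone. By (A2), it contains the nonnegative orthant and misses the open negative orthant. The separating hyperplane theorem gives a probability vector $\boldsymbol\gamma$ with
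$$\boldsymbol\gamma^\top\mathbf w\ge0\quad\text{for all }\mathbf w\in\overline{W(\mathbf t)}. \tag{9}$$

Call $(a,b)\in(0,\infty)^2$ a *speed at* $t>0$ if, for every $K>0$ and all sufficiently small $h>0$,
$$s(u(t'),h)\le t'-ah,\qquad s(-v(t'),h)\le t'+bh\qquad\text{whenever }|t'-t|\le Kh.$$

**Lemma A.2 (Rotating the Signs).** *Let $(a_i,b_i)$ be a speed at $t_i$ for each $i$. If $\mathcal T^-(\mathbf t,\boldsymbol\theta)<0$, then the vector with entries $w_i=b_i-(a_i+b_i)\theta_i$ belongs to $\overline{W(\mathbf t)}$.*

*Proof.* Fix $N\in\mathbb N$ and $K>0$. Let $U$ be uniform on $[0,1)$ and independent of the partition. For $k=0,\dots,N-1$, define $E_k$ on $\Omega_i$ as the event that $U+\mathbb Z$ meets $[k\theta_i,(k+1)\theta_i)$. Then $\mathbb P(E_k\mid\Omega_i)=\theta_i$. Moreover, each point of $\Omega_i$ belongs to at least $N\theta_i-1$ of these events.

For $\|\mathbf t'-\mathbf t\|_\infty\le Kh$, put $A_0=A_{\mathbf t'}$ and
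$$A_{k+1}=A_k+\frac hN\big(-a_i\mathbf 1_{E_k}+b_i\mathbf 1_{E_k^c}\big)\quad\text{on }\Omega_i.$$
All $A_k$ are within $O(h)$ of $A_{\mathbf t}$, uniformly in $\mathbf t'$. For small $h$, they are therefore positive, and (3) gives $\mathcal T^-(X[A_k,E_k])<0$. The speed inequalities and Lemma A.1, applied with the shift $h/N$, yield $\rho(A_k)\le\rho(A_{k+1})$.

On $\Omega_i$, the counting bound gives
$$A_N\le t_i'+h\Big(w_i+\frac{a_i+b_i}N\Big).$$
By (A2), $\mathbf w+(\mathbf a+\mathbf b)/N\in W(\mathbf t)$. Let $N\to\infty$. ∎

**Lemma A.3 (Integration).** *Let $\mathbf t:[0,1]\to(0,\infty)^m$ be differentiable, with $\dot{\mathbf t}(y)$ in the interior of $\overline{W(\mathbf t(y))}$ for every $y$. Then $r(\mathbf t(0))\le r(\mathbf t(1))$.*

*Proof.* A convex subset of $\mathbb R^m$ has the same interior as its closure. Hence, for each $y$, there is $\eta>0$ with $\mathbf w=\dot{\mathbf t}(y)-\eta\mathbf 1\in W(\mathbf t(y))$. For small $h>0$,
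$$\mathbf t(y-h)+h\mathbf w\le\mathbf t(y),\qquad \mathbf t(y)+h\mathbf w\le\mathbf t(y+h),$$
whenever the arguments lie in $[0,1]$. So $f=r\circ\mathbf t$ satisfies $f(y-h)\le f(y)\le f(y+h)$ for small $h$.

Let $y^*=\sup\{y:f(y)\ge f(0)\}$. The left inequality gives $f(y^*)\ge f(0)$. The right inequality then gives $y^*=1$. ∎

### A.2 Proof of Theorem 3.1

Use the normalization of Appendix A.1, with $s(x,C)=\ell(x-C)$. If $\mathbb P(E)=1-\tau$, then $X[t,E]=t\mathbf 1_E-v(t)$. Hence, for $m=1$,
$$\tau t-v(t)\in\mathcal T(t,1-\tau). \tag{10}$$

*(i)* Suppose that $v(t)-\tau t$ is positive somewhere. This function is Lipschitz and vanishes at $0$. Therefore it has a point of differentiability $t_0>0$ with $v(t_0)>\tau t_0$ and $v'(t_0)>\tau$.

Choose $\sigma$ with $\tau<\sigma<v'(t_0)\le1$, and put $a=1/(1-\sigma)$ and $b=1/\sigma$. For $|t'-t_0|\le Kh$ and small $h$, differentiability at $t_0$ gives
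$$u(t')-u(t'-ah)=u'(t_0)ah+o(h)\le h,$$
$$v(t'+bh)-v(t')=v'(t_0)bh+o(h)\ge h.$$
Thus $\ell(u(t')-h)\le t'-ah$ and $\ell(-v(t')-h)\le t'+bh$, so $(a,b)$ is a speed at $t_0$.

By (10), Lemma A.2 applies with $m=1$ and $\theta=1-\tau$. It places the number
$$\frac\tau\sigma-\frac{1-\tau}{1-\sigma}<0$$
in $\overline{W(t_0)}$, contrary to (9). So $v(t)\le\tau t$ for all $t$. By reflection, $u(t)\le(1-\tau)t$. Since $u(t)+v(t)=t$, both are equalities. The normalized loss is therefore $\ell_\tau$, and the original loss is $\Lambda^{-1}\circ\ell_\tau$.

*(ii)* Now $(1/(1-\tau),1/\tau)$ is a speed at every $t>0$. For $\theta_i=1-\tau+\delta_i$, the vector in Lemma A.2 is $-\boldsymbol\delta/(\tau(1-\tau))$. That lemma and its reflection give
$$\mathcal T^-(X_{\mathbf p,\mathbf t,\boldsymbol\delta})<0\ \Rightarrow\ -\boldsymbol\delta\in\overline{W(\mathbf t)},\qquad \mathcal T^+(X_{\mathbf p,\mathbf t,\boldsymbol\delta})>0\ \Rightarrow\ \boldsymbol\delta\in\overline{W(\mathbf t)}. \tag{11}$$
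Together with (9), this proves (5). ∎

### A.3 Proof of Theorem 4.1

Let $\mathcal T_\mu$ be separated at level $\tau$. For $\nu\in(0,1]$, put $L_\nu=\tau\nu$ and $R_\nu=1-(1-\tau)\nu$. For $-(1-\tau)\nu<z<\tau\nu$, let $H_\nu(z)\subset[-1,1]$ be the interval with endpoints
$$H^-_\nu(z)=(1-\tau)\,\mu\big((R_\nu-z,1)\big)-\tau\,\mu\big((0,L_\nu-z]\big),$$
$$H^+_\nu(z)=(1-\tau)\,\mu\big([R_\nu-z,1)\big)-\tau\,\mu\big((0,L_\nu-z)\big).$$
Both endpoints are nondecreasing in $z$, and they agree outside a countable set.

Given levels $0<\nu_1<\dots<\nu_k\le1$, call $\mathbf z\in\mathbb R^k$ *admissible* if both sequences $\nu_j-z_j/\tau$ and $\nu_j+z_j/(1-\tau)$ are positive and strictly increasing. The admissible vectors form an open neighborhood of $\mathbf 0$.

**Lemma A.4 (A Hyperplane of Zeros).** *For any such levels and any weights $d_j>0$, there is $\mathbf c\ne\mathbf 0$ such that*
$$0\in\sum_jd_jH_{\nu_j}(z_j)\quad\text{for all admissible }\mathbf z\text{ with }\mathbf c^\top\mathbf z=0.$$

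*Proof.* With $\nu_0=z_0=0$, set
$$p_j=\nu_j-\nu_{j-1},\qquad t_j=d_j+\dots+d_k,\qquad \delta_j=(z_j-z_{j-1})/p_j.$$
If $\nu_k<1$, add a cell with $p_{k+1}=1-\nu_k$ and $t_{k+1}=\delta_{k+1}=0$. Admissibility says that all $\delta_j$ lie in $(\tau-1,\tau)$.

Every value $x$ of $X=X_{\mathbf p,\mathbf t,\boldsymbol\delta}$ satisfies
$$x=\sum_{j\le k}d_j\big[(1-\tau)\mathbf 1\{x\ge(1-\tau)t_j\}-\tau\mathbf 1\{x\le-\tau t_j\}\big].$$
Also, $\mathbb P(X<(1-\tau)t_j)=R_{\nu_j}-z_j$ and $\mathbb P(X\le-\tau t_j)=L_{\nu_j}-z_j$. Substituting $x=q^\pm_\beta(X)$ and integrating against $\mu$ gives
$$\mathcal T_\mu(X)=\sum_jd_jH_{\nu_j}(z_j).$$
Finally, $\boldsymbol\gamma^\top\boldsymbol\delta$ is a linear form in $\mathbf z$, so its kernel contains a hyperplane. Apply (6). ∎

**Step 1: $\mathcal T_\mu$ is a mixture of the statistics (1).** With $k=1$, the lemma gives $0\in H_\nu(0)$ for every $\nu$. Hence
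$$(1-\tau)\,\mu([R_\nu,1))=\tau\,\mu((0,L_\nu])$$
for all but countably many $\nu\in(0,1)$. By right continuity, this holds for all $\nu\in(0,1)$.

Define a measure $\kappa$ on $(0,1]$ by $\kappa((0,\nu])=\mu((0,L_\nu])/(1-\tau)$ for $\nu<1$, and $\kappa(\{1\})=\mu(\{\tau\})$. Then $\mu$ is the mixture, with weights $1-\tau$ and $\tau$, of the images of $\kappa$ under $L$ and $R$. In particular, $\kappa$ is a probability measure.

If $\kappa$ is concentrated at one point $\nu$, then $\mathcal T_\mu=\mathcal S_{\tau,\nu}$. Assume from now on that the support $\Sigma$ of $\kappa$ in $(0,1]$ has at least two points.

For $\nu<1$, put $\nu'=\nu-z/\tau$ and $\nu''=\nu+z/(1-\tau)$. Let $J_\nu(z)$ be the open interval between them. If $\nu',\nu''\in(0,1)$, then
$$\begin{aligned}H_\nu^-(z)&=\tau(1-\tau)\big[\kappa((0,\nu''))-\kappa((0,\nu'])\big],\\ H_\nu^+(z)&=\tau(1-\tau)\big[\kappa((0,\nu''])-\kappa((0,\nu'))\big].\end{aligned} \tag{12}$$
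For $\nu=1$, we have $H_1^-(z)=(1-\tau)\kappa((1-z/\tau,1])$ if $z>0$, and $H_1^+(z)=-\tau\kappa((1+z/(1-\tau),1])$ if $z<0$. These formulas give three facts:

- (a) if $\nu\in\Sigma$, then $0\notin H_\nu(z)$ for all small $z\ne0$;
- (b) if $\nu\in(0,1)\setminus\Sigma$, then $H_\nu(z)=\{0\}$ for all small $z$;
- (c) if $\nu\in(0,1)$ is not an atom of $\kappa$, then $H_\nu(0)=\{0\}$.

**Step 2: $\Sigma=(0,1]$.** Otherwise, some $\sigma\in\Sigma\cap(0,1)$ is a limit of points outside $\Sigma$. Take $\sigma'\in\Sigma\setminus\{\sigma\}$. Fix $z_*>0$ so small that the closure of $J_\sigma(z_*)$ lies in $(0,1)\setminus\{\sigma'\}$. Then choose $\nu\notin\Sigma$ so close to $\sigma$ that $J_\nu(z_*)$ has the same property and contains $\sigma$.

Apply Lemma A.4 to the levels $\nu$ and $\sigma'$, with respective weights $1,\eta$ and coordinates $z,z'$. By (a) and (b), near the origin we have $0\in H_\nu(z)+\eta H_{\sigma'}(z')$ only if $z'=0$. The line given by the lemma is therefore $\{z'=0\}$.

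The point $(z_*,0)$ is admissible and lies on this line. By (12),
$$\tau(1-\tau)\,\kappa(J_\nu(z_*))=H_\nu^-(z_*)\le\eta.$$
Since $\eta>0$ is arbitrary, this contradicts $\sigma\in\Sigma$.

**Step 3: local linearity.** Apply Lemma A.4 with unit weights to three distinct levels in $(0,1)$ that are not atoms of $\kappa$. By Step 2, (a) and (c), the hyperplane contains no coordinate axis. So all $c_j$ are nonzero.

The monotone functions $h_j(y)=H^+_{\nu_j}(y/c_j)$ satisfy
$$h_1(x)+h_2(y)+h_3(-x-y)=0$$
for almost all $(x,y)$ near the origin. Applying $\partial_x\partial_y$ in the sense of distributions gives $h_3''=0$ near $0$. A monotone function that is almost everywhere affine on an open interval is affine there. This applies to both endpoints of $H_{\nu_3}$.

The three indices play symmetric roles. Hence, for every non-atom $\nu\in(0,1)$, there is $\lambda$ with
$$H_\nu(y)=\{\lambda y\}\quad\text{for all small }y. \tag{13}$$
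The constant term vanishes by (c), and $\lambda>0$ by (a).

**Step 4: global linearity.** Let $I\subset(\tau-1,\tau)$ be a compact interval with $0$ in its interior. Choose a small non-atom $\nu$, and then $y_0>0$, such that (13) holds on $[-y_0,y_0]$ and the rectangle $[-y_0,y_0]\times I$ is admissible for the levels $\nu,1$.

Apply Lemma A.4 with weights $1$ and $\eta<\lambda y_0$. Since $H_1(z)\subset[-1,1]$, the resulting line cannot meet the sides $y=\pm y_0$ of the rectangle. It therefore has the form $y=\xi z$ and stays in the rectangle for $z\in I$. Thus
$$-\lambda\xi z/\eta\in H_1(z)\qquad\text{for all }z\in I.$$
But $H_1^-(z)=1-\tau-\mu((0,\tau-z])$. So the distribution function of $\mu$ is affine on the interior of $\tau-I$. As $I$ was arbitrary, it is affine on $(0,1)$. Hence $\mu$ is Lebesgue measure, and $\mathcal T_\mu$ is the mean. ∎

### A.4 Proof of Theorem 4.2

Let $\mathcal T$ be separated at level $\tau$. Put
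$$\psi(x)=\tau^2x_+-(1-\tau)^2x_-,\qquad \beta=\frac{\tau^2}{\tau^2+(1-\tau)^2}.$$
The expectile $e_\beta(X)$ is the root of the strictly decreasing function $C\mapsto\mathbb E\psi(X-C)$. A direct computation gives
$$\mathbb E\psi(X_{\mathbf p,\mathbf t,\boldsymbol\delta})=\tau(1-\tau)\sum_ip_it_i\delta_i. \tag{14}$$

**Upper bound.** Apply (6) with $\mathbf p=(\eta,1-\eta)$, $\mathbf t=(1,0)$ and $\boldsymbol\delta=\mathbf 0$. It gives
$$\mathcal T\big((1-\tau)\mathbf 1_E-\tau\mathbf 1_F\big)=0$$
for all disjoint events $E,F$ of probabilities $(1-\tau)\eta$ and $\tau\eta$. Every $Q$ in (4) therefore satisfies
$$(1-\tau)^2\,\mathbb E[Q\mid E]\le\tau^2\,\mathbb E[Q\mid F].$$
Let $x<\operatorname{ess\,sup}Q$ and $y>\operatorname{ess\,inf}Q$. For small $\eta$, we can take $E\subset\{Q>x\}$ and $F\subset\{Q<y\}$. Consequently,
$$(1-\tau)^2\operatorname{ess\,sup}Q\le\tau^2\operatorname{ess\,inf}Q.$$
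This forces $\tau\ge1/2$ and $\operatorname{ess\,inf}Q>0$. It also gives
$$\mathbb E[QX]\le\frac{\operatorname{ess\,inf}Q}{(1-\tau)^2}\,\mathbb E\psi(X).$$
Since the maximum in (4) is attained,
$$\mathbb E\psi(X)<0\ \Longrightarrow\ \mathcal T(X)<0. \tag{15}$$

**Lower bound.** Fix $\mathbf p$ and $\mathbf t\ne\mathbf 0$. By (14), (15) and (5), the inequality $\sum_ip_it_i\delta_i<0$ implies $\boldsymbol\gamma^\top\boldsymbol\delta\le0$ for all $\boldsymbol\delta$ near $\mathbf 0$. Hence $\boldsymbol\gamma$ is a positive multiple of $(p_it_i)_i$. The first implication in (5) now yields, for every simple $X$,
$$\mathbb E\psi(X)>0\ \Longrightarrow\ \mathcal T(X)\ge0. \tag{16}$$

Apply (15) to $X-C$ for $C>e_\beta(X)$, and (16) to $X-C$ for $C<e_\beta(X)$. This gives $\mathcal T(X)=e_\beta(X)$ for simple $X$. Both sides are continuous on $\mathcal L^2$, so they agree there. ∎

### A.5 Proof of Theorem 4.3

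In the expectile case, choose $\tau$ with $\beta=\tau^2/(\tau^2+(1-\tau)^2)$. It is a balance level by (14). In both cases, Appendix A.2 allows us to write $\mathcal E=\rho\circ\ell_\tau$ and to use (11).

Up to a positive factor, $\mathcal E_0=F\circ\ell_\tau$, where $F(A)=\bar q_{1-\nu}(A)$ or $F(A)=\mathbb E[A^2]$. To prove (7), we must show that
$$A\ge0,\quad B>0,\quad F(A)<F(B)\quad\Longrightarrow\quad\rho(A)<\rho(B).$$

By law invariance, we may assume that $A$ and $B$ are constant on the cells of a common partition, with values nonincreasing in the cell index. In the CVaR case, refine the partition so that $p_1+\dots+p_j=\nu$ for some $j$. Small perturbations give vectors $\mathbf x,\mathbf x'$ with positive, strictly decreasing entries such that
$$A<A_{\mathbf x},\qquad A_{\mathbf x'}<B,\qquad F(A_{\mathbf x})<F(A_{\mathbf x'}).$$
By (A2), it suffices to show $r(\mathbf x)\le r(\mathbf x')$.

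**The CVaR case.** Let $t_1>\dots>t_m>t_{m+1}=0$, so that $\nu F(A_{\mathbf t})=\sum_{i\le j}p_it_i$. If $\sum_{i\le j}p_i\delta_i>0$, then $X=X_{\mathbf p,\mathbf t,\boldsymbol\delta}$ satisfies
$$\mathbb P\big(X\ge(1-\tau)t_j\big)>(1-\tau)\nu,\qquad \mathbb P(X<-\tau t_{j+1})<\tau\nu.$$
Hence $q^-_{1-(1-\tau)\nu}(X)\ge(1-\tau)t_j$ and $q^-_{\tau\nu}(X)\ge-\tau t_{j+1}$. It follows that
$$\mathcal T^-(X)\ge\tau(1-\tau)(t_j-t_{j+1})>0.$$
By (11), the cone $\overline{W(\mathbf t)}$ contains the open half-space $\{\mathbf w:\sum_{i\le j}p_iw_i>0\}$. Apply Lemma A.3 to the segment from $\mathbf x$ to $\mathbf x'$.

**The expectile case.** By (14) and (11), $\overline{W(\mathbf t)}$ contains the open half-space $\{\mathbf w:\sum_ip_it_iw_i>0\}$. Along the curve $t_i(y)=\big((1-y)x_i^2+y\,x_i'^2\big)^{1/2}$,
$$\sum_ip_it_i\dot t_i=\tfrac12\big(F(A_{\mathbf x'})-F(A_{\mathbf x})\big)>0.$$
Lemma A.3 applies again. This proves (7).

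Now suppose that $\mathcal E$ is continuous. Define $\varphi$ by $\varphi(\mathcal E_0(c))=\mathcal E(c)$ for constants $c\ge0$. This function is continuous and strictly increasing.

If $\mathbb P(X=0)=0$, choose $c>0$ with $\mathcal E_0(c)=\mathcal E_0(X)$. For small $\eta>0$, (7) gives $\mathcal E(c-\eta)<\mathcal E(X)<\mathcal E(c+\eta)$. Hence $\mathcal E(X)=\varphi(\mathcal E_0(X))$. Uniform approximation extends this identity to all $X$. ∎

### A.6 Proof of Theorem 4.6

The function $\Lambda$ of Appendix A.1 is $C^1$ with positive derivative at all small positive arguments. So the normalization preserves (S1)–(S3). For small $t>0$, the functions $u$ and $v$ are then $C^1$, with $u',v'>0$ and $u'+v'=1$. By (S3), as $t\downarrow0$,
$$a(t):=-\partial_Cs(u(t),0)=\frac{1+o(1)}{u'(t)},\qquad b(t):=\partial_Cs(-v(t),0)=\frac{1+o(1)}{v'(t)}.$$
Therefore,
$$n(t):=\frac{b(t)}{a(t)+b(t)}=1-v'(t)+o(1). \tag{17}$$

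By (S2), $(a(t)-\eta,\,b(t)+\eta)$ is a speed at $t$ for every small $\eta>0$. Apply Lemma A.2 and its reflection, let $\eta\downarrow0$, and use (9). Absorb the positive factors $a(t_i)+b(t_i)$ into $\boldsymbol\gamma$. For every $\mathbf t$ with small positive entries, we obtain a probability vector $\boldsymbol\gamma$ such that
$$\begin{aligned}\mathcal T^-(\mathbf t,\boldsymbol\theta)<0\ &\Rightarrow\ \textstyle\sum_i\gamma_i(\theta_i-n(t_i))\le0,\\ \mathcal T^+(\mathbf t,\boldsymbol\theta)>0\ &\Rightarrow\ \textstyle\sum_i\gamma_i(\theta_i-n(t_i))\ge0.\end{aligned} \tag{18}$$

Put $f(t)=v(t)-\tau t$. Relation (10) uses only (T3) and the definition of $\tau$, so it holds here too. Combine it with (18) for $m=1$ and with (17). This gives $f'(t)\le o(1)$ where $f(t)>0$, and $f'(t)\ge-o(1)$ where $f(t)<0$. Integrating from the last zero of $f$ in $[0,t]$, we get $f(t)=o(t)$.

Fix $\mathbf p$ and $\mathbf t\in(0,\infty)^m$. For each $k\in\mathbb N$, the difference quotient of $f$ over $[\epsilon t_i,(1+1/k)\epsilon t_i]$ tends to $0$ as $\epsilon\downarrow0$. By the mean value theorem, there are $\epsilon_k\downarrow0$ and vectors $\mathbf t^{(k)}$ with
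$$t_i^{(k)}/\epsilon_k\to t_i,\qquad f'(t_i^{(k)})\to0.$$
It follows that
$$u(t_i^{(k)})/\epsilon_k\to(1-\tau)t_i,\qquad v(t_i^{(k)})/\epsilon_k\to\tau t_i,\qquad n(t_i^{(k)})\to1-\tau.$$
For $\theta_i=1-\tau+\delta_i$, axiom (T3) and (3) now give
$$\epsilon_k^{-1}\,\mathcal T^\pm(\mathbf t^{(k)},\boldsymbol\theta)\to\mathcal T^\pm(X_{\mathbf p,\mathbf t,\boldsymbol\delta}).$$
Take a convergent subsequence of the vectors $\boldsymbol\gamma$ that (18) provides at $\mathbf t^{(k)}$. Its limit satisfies (5). So $\mathcal T$ is separated at level $\tau$, and the remaining claims follow from Theorems 4.1 and 4.2. ∎
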